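# Finite-Energy Distribution Steering for Continuous-Time Linear Time-Invariant Systems With Additive Jump Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which terminal distributions a controllable linear time-invariant system can attain exactly, with finite control energy, when its additive noise has jumps. For arbitrary square-integrable Lévy noise, we determine the reachable nondegenerate Gaussian laws, except at the critical value of one exponent. If the jumps enter through the control channel, all of these laws are reachable when the jumps have a finite fourth moment, and none is reachable otherwise. Normally distributed jumps outside that channel put an explicit floor under the covariance of a Gaussian target, however rare they are.

For arbitrary targets with finite second moment, we give necessary and sufficient conditions in two settings. The first is compound Poisson noise in any channel. The second is Lévy noise in the control channel, with a logarithmic moment condition on the small jumps and a Wiener part that is absent or spans the channel. There, the condition is that one static transport cost be finite, together with the entropy if the Wiener part is present. Lastly, we show that nondegenerate Gaussian laws remain reachable under martingale noise with dependent increments in the control channel, given conditional moment bounds of order two and of some order above four.

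## I. Introduction

Requirements on a stochastic system, such as the probability of missing a landing site, depend on the whole distribution of its state. Covariance control [1] regulates the first two moments, which suffices when the state is Gaussian. When the noise has jumps, a bounded linear feedback gain never produces a Gaussian state. One then needs to know whether a nonlinear controller can do so and, more generally, which distributions can be assigned at all.

Finite-horizon covariance steering under Wiener noise was developed by Chen, Georgiou, and Pavon [2], [3]. Liu and Tsiotras [4] allowed martingale noise with jumps in an arbitrary channel, and proved that any two positive definite covariances are joined by a unique optimal control; see also [5]. For Wiener noise that spans the control channel, the theory of Schrödinger bridges shows that a target with finite second moment is reachable exactly when its entropy is finite [6]–[8]. Algorithms for distinct Wiener and control channels have appeared recently [9].

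Schrödinger bridges have also been constructed for jump diffusions [10]. They alter the jump intensity, which an actuator cannot do. For control through the drift, earlier work includes Fokker–Planck optimization [11], [12], an abstract duality theory [13], the design of stationary densities [14], and discrete-time steering by characteristic functions [15]. To our knowledge, the laws that are exactly reachable in finite time under jump noise have not been determined, even among Gaussian laws.

*Contributions:* We consider controllable time-invariant systems with square-integrable noise and targets.

First, we characterize all reachable laws under compound Poisson noise (Theorem 1). For Lévy noise in the control channel, under the two restrictions in the abstract, we find the condition that replaces finite entropy (Theorem 2). For fully actuated systems it becomes an explicit integral test, given one more logarithmic moment (Theorem 3).

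Next, for every Lévy noise, we determine the reachable nondegenerate Gaussian laws up to a critical case (Theorem 4). Unlike the covariance theory, the answer depends on the tails of the jumps and on the number of integrations between the input and the point where they enter.

Lastly, we reach nondegenerate Gaussian laws without independent increments, for noise in the control channel that obeys conditional moment bounds (Theorem 5).

Sections II and III describe the problem and the noise. Section IV treats arbitrary targets, and Section V treats Gaussian targets. Section VI gives two examples. Four of the proofs are deferred to the Appendix.

## II. Problem Formulation

Consider the system
$$
dx(t)=Ax(t)\,dt+Bu(t)\,dt+dm(t),\qquad t\in[0,1],\tag{1}
$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^p$, the pair $(A,B)$ is controllable, and $m$ is a square-integrable martingale. Let $\mathcal P_2$ be the set of laws on $\mathbb R^n$ with finite second moment. The initial state has a given law $\mu_{\rm in}\in\mathcal P_2$ and is independent of $m$.

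The state and the noise are adapted to a filtration $(\mathcal F_t)$, which may carry additional randomness. When $m$ has independent increments, its increments after time $t$ are required to be independent of $\mathcal F_t$. A control is *admissible* if it is progressively measurable and
$$
J(u)\triangleq\mathbb E\int_0^1|u(t)|^2\,dt<\infty.\tag{2}
$$
A law $\mu$ is *reachable* if $x(1)\sim\mu$ for some admissible control. Every reachable law lies in $\mathcal P_2$. The problem is to decide which $\mu\in\mathcal P_2$ are reachable.

We write $s=1-t$ for the remaining time and $*$ for convolution. We set $\gamma_S=\mathcal N(0,S)$ and $\gamma=\gamma_I$, and denote the density of $\gamma$ by $\varphi$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants that depend only on fixed data. For symmetric matrices they refer to the Loewner order.

## III. Jump Noise Model

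Except in Section V-D, the noise has the form
$$
m(t)=Cw(t)+\int_0^t\!\!\int_{\mathbb R^n}z\,\tilde N(dt',dz).\tag{3}
$$
Here $w$ is a standard Wiener process and $\tilde N$ is an independent compensated Poisson measure. We label a jump by its remaining time $s$ and its size $z\ne0$. The jump intensity is $\Lambda(ds,dz)=\nu_s(dz)\,ds$, with $\int|z|^2d\Lambda<\infty$. Two cases are of main interest.

1. **Lévy noise:** $\nu_s=\nu$ for all $s$. The measure $\nu$ may be infinite.
2. **Compound Poisson noise:** $C=0$ and $\Lambda$ is finite, possibly nonhomogeneous. We then write $\lambda_s=\nu_s(\mathbb R^n)$ and $L(s)=\int_0^s\lambda_r\,dr$.

Splitting $\Lambda$ into a sum splits the jumps into independent noises. We will also add deterministic, absolutely continuous drifts to (3). Lemmas 2 and 3 below allow for this.

## IV. Reachability of the State Distribution

In this section, we reduce the problem to one about sequences of measures, and then to a single transport problem.

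### A. Reduction to Sampled-Data Feedback

Define
$$
G(s)\triangleq\int_0^se^{Ar}BB^{\mathsf T}e^{A^{\mathsf T}r}dr,\qquad |v|_s^2\triangleq v^{\mathsf T}G(s)^{-1}v.\tag{4}
$$
Then $|v|_s^2$ is the least energy that displaces $x(1)$ by $v$ during the last $s$ units of time. It is nonincreasing in $s$, and it is the transport cost used in [8].

Let $V_0=\{0\}$ and $V_j=\operatorname{range}[B\ AB\ \cdots\ A^{j-1}B]$. Let $P_j$ be the orthogonal projection onto $V_j^\perp$, and let $E_j=P_{j-1}-P_j$. The following scaling is classical; compare [16].

**Lemma 1.** *Uniformly for $s\in(0,1]$, $|r|\le s$, and $v\in\mathbb R^n$,*
$$
|e^{Ar}v|_s^2\asymp\sum_{j=1}^ns^{-(2j-1)}|E_jv|^2.\tag{5}
$$

*Proof.* See the Appendix. ∎

For $k\ge0$, let $s_k=2^{-k}$, $t_k=1-s_k$, and $G_k=G(s_k)$. Since $G(2s)-G(s)=e^{As}G(s)e^{A^{\mathsf T}s}$, Lemma 1 gives
$$
G_k\asymp G_{k+1}\asymp G_k-G_{k+1}.\tag{6}
$$
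Let $\xi_k=\int_{t_k}^{t_{k+1}}e^{A(1-t)}dm(t)$, with law $Q_k$. Let $W_k$ be the quadratic Wasserstein distance for the norm $|\cdot|_{s_k}$. A *chain* for $\mu$ is a sequence $\rho_k\in\mathcal P_2$ that converges weakly to $\mu$ and satisfies
$$
\sum_{k\ge0}W_k^2(\rho_k*Q_k,\rho_{k+1})<\infty.\tag{7}
$$

**Lemma 2.** *A law is reachable if and only if it has a chain. In that case, it is reached from any initial law in $\mathcal P_2$ by a control which, on $[t_k,t_{k+1})$, is a Borel function of $t$, $x(t_k)$, and an independent random seed.*

*Proof.* Write $X_k=e^{As_k}x(t_k)$. For any admissible control, $X_k\to x(1)$ in $L^2$.

(Necessity) The variable $X_k$ is independent of $\xi_k$, and
$$
|X_{k+1}-X_k-\xi_k|_{s_k}^2\le\int_{t_k}^{t_{k+1}}|u|^2dt.
$$
Hence the laws of the $X_k$ form a chain.

(Sufficiency) Split the seed into independent uniform variables, one for each $k$. At time $t_k$, choose a point $Y_k$ and apply
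$$
u(t)=B^{\mathsf T}e^{A^{\mathsf T}(1-t)}(G_k-G_{k+1})^{-1}(Y_k-X_k),\qquad t\in[t_k,t_{k+1}).\tag{8}
$$
This gives $X_{k+1}=Y_k+\xi_k$. By (6), it uses energy $\lesssim|Y_k-X_k|_{s_k}^2$.

Draw $Y_0\sim\rho_0$ from the seed. If $Y_k\sim\rho_k$, then $X_{k+1}\sim\rho_k*Q_k$. Given $X_{k+1}$, draw $Y_{k+1}\sim\rho_{k+1}$ from a $W_k$-optimal coupling. By (6) and (7), $J(u)<\infty$ and $Y_k-X_k\to0$ in $L^2$. Thus $x(1)\sim\mu$. ∎

**Remark 1.** Reachability therefore does not depend on $\mu_{\rm in}$. If $\mu_{\rm in}$ has no atoms, the seed can be taken to be a function of $x(0)$, because (8) removes $x(0)$ from $X_1$. The control then depends only on the state history, as required in [4].

**Lemma 3.** *Let $m^1$ and $m^2$ be independent noises.*

*(a) If $\mu^i$ is reachable under $m^i$ for $i=1,2$, then $\mu^1*\mu^2$ is reachable under $m^1+m^2$.*

*(b) A law reachable under $m^1+m^2$ is reachable under $m^1$.*

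*(c) Every point mass is reachable under a deterministic drift. The point mass $\delta_0$ is reachable under (3) if $C=0$ and $\int|e^{As}z|_s^2\,d\Lambda<\infty$.*

*Proof.* The distance $W_k$ is subadditive under convolution. For (a), convolve the two chains.

For (b), let $\rho_k$ be a chain under $m^1+m^2$. Let $R_k$ be the law of $\int_{t_k}^1e^{A(1-t)}dm^2$. Then $(\rho_k*R_k)*Q_k^1=(\rho_k*Q_k)*R_{k+1}$, so $\rho_k*R_k$ is a chain under $m^1$.

The first claim of (c) follows by open-loop control. For the second, take $\rho_k=\delta_0$ and use the Itô isometry. ∎

The integral in (c) is analogous to the reachability condition in [17]. By Lemma 3, we may translate the target, and we may drop the compensator of a compound Poisson noise. We do so below.

For Lévy noise with $\nu\ne0$, the integral in (c) is infinite, because $|e^{As}z|_s^2\gtrsim|z|^2/s$. Cancelling every jump is too expensive, so the target must have room for the late ones.

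### B. Compound Poisson Noise in an Arbitrary Channel

Suppose the controller is heading for the terminal point $x$ when a jump $(s,z)$ occurs, and that it then heads for $y$. A *plan* is a nonnegative measure $\pi$ on the quadruples $(x,s,z,y)$. Its *source* is its $(x,s,z)$-marginal, and its cost is
$$
\mathcal C(\pi)\triangleq\int\ell^2\,d\pi,\qquad \ell\triangleq|x+e^{As}z-y|_s.\tag{9}
$$
The choice $y=x$ cancels the jump.

Let $\mu_s(\cdot)\triangleq\mu(\cdot)-\pi(y\in\cdot,\ s'<s)$, where $s'$ is the time coordinate of $\pi$. This is the part of $\mu$ not reserved for later jumps. The plan is *balanced* for $\mu$ if
$$
\mu_s\ge0\ \text{ for all } s\in(0,1],\quad\text{and the source of $\pi$ is }\ \mu_s(dx)\,\Lambda(ds,dz).\tag{10}
$$
These constraints are linear in $(\pi,\mu)$.

**Theorem 1.** *Under compound Poisson noise, $\mu\in\mathcal P_2$ is reachable if and only if it has a balanced plan of finite cost.*

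Necessity is obtained by running the same controller with and without one extra jump.

**Lemma 4.** *Let $\mu$ be reachable under compound Poisson noise. For each integer $l\ge0$, there is a plan $\pi^l$ of finite cost whose $y$-marginal is at most $(l+1)\mu$. Its source is $\mu_s^l(dx)\Lambda(ds,dz)$, where $\mu_s^l\le\mu$ and $\mu-\mu_s^l$ has mass at most $L(s)^{l+1}$. The plan $\pi^0$ is balanced.*

*Proof.* Use the control of Lemma 2 with $x(0)=0$. For a jump configuration $\omega$, let $\mathcal E(\omega)=\int_0^1|u|^2dt$. Let $X(\omega)=x(1)$ if $\mathcal E(\omega)<\infty$, and $X(\omega)=0$ otherwise. The seed is suppressed in the notation.

Let $\omega^+$ be $\omega$ with the point $(s,z)$ added, and with the same seed. The Mecke formula [18, Theorem 4.1] states that, for $f\ge0$,
$$
\mathbb E\int f(\omega^+,s,z)\,\Lambda(ds,dz)=\mathbb E\sum_{(s,z)\in\omega}f(\omega,s,z).\tag{11}
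$$
The controls for $\omega$ and $\omega^+$ agree before time $1-s$. Therefore,
$$
|X(\omega)+e^{As}z-X(\omega^+)|_s^2\le2\mathcal E(\omega)+2\mathcal E(\omega^+).
$$

Let $n_s(\omega)$ count the jumps whose remaining time is less than $s$. Note that $n_s(\omega^+)=n_s(\omega)$. Restrict $\mathbb P\otimes\Lambda$ to $\{n_s\le l\}$, and let $\pi^l$ be its image under $(X(\omega),s,z,X(\omega^+))$.

The source has the stated form, with $\mu_s^l=\mathbb P(X\in\cdot,\ n_s\le l)$, and $\mathbb P(n_s>l)\le L(s)^{l+1}$. The jump times are almost surely distinct, so at most $l+1$ points of $\omega$ satisfy $n_s\le l$. Hence (11) gives
$$
\mathcal C(\pi^l)\le2\big(L(1)+l+1\big)J(u),\qquad
\pi^l(y\in F,\ s'<s)=\mathbb E\big[1_F(X)\min(n_s,l+1)\big].
$$
The last identity bounds the $y$-marginal. For $l=0$, it shows that $\mu_s=\mu_s^0$. ∎

*Proof of Theorem 1.* It remains to prove sufficiency. Disintegrate a balanced plan as $\pi=\mu_s(dx)\Lambda(ds,dz)\kappa(x,s,z;dy)$, and let
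$$
K_s(x,dy)=\int\kappa(x,s,z;dy)\,\nu_s(dz).
$$
By (10), $\mu_s=\mu-\int_0^s\mu_rK_r\,dr$. The kernel $K_r$ has mass $\lambda_r$, so $\mu_s$ has mass $e^{-L(s)}$. The probability laws $\eta_s=e^{L(s)}\mu_s$ thus satisfy
$$
\eta_s=\eta_1+\int_s^1(\eta_rK_r-\lambda_r\eta_r)\,dr.
$$

Construct a process $Y(s)$, with $s$ decreasing from $1$, as follows. It starts with law $\eta_1$, independently of the noise. It moves according to $\kappa$ at each jump and is constant between jumps. Its laws solve the same equation as $\eta_s$, so $Y(s)\sim\eta_s$ by Gronwall's inequality in total variation.

Let $\rho_k=\eta_{s_k}$. Then
$$
e^{-L(s_k)}\rho_k\le\mu,\tag{12}
$$
so $\rho_k\in\mathcal P_2$ and $\rho_k\to\mu$. Moreover, $Y(s_k)$ is independent of $\xi_k$, and
$$
|Y(s_k)+\xi_k-Y(s_{k+1})|_{s_k}\le\sum\ell,
$$
where the sum is over the jumps with $s\in(s_{k+1},s_k]$. Split this sum into its martingale part and its compensator. The Itô isometry and the Cauchy–Schwarz inequality give
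$$
W_k^2(\rho_k*Q_k,\rho_{k+1})\le2\big(1+L(1)\big)e^{L(1)}\int_{\{s_{k+1}<s\le s_k\}}\ell^2d\pi.
$$
Thus $(\rho_k)$ is a chain, and Lemma 2 applies. ∎

The next lemma lets us work with the fixed source $\mu\otimes\Lambda$.

**Lemma 5.** *Let $\Lambda$ be finite. Suppose that $\pi$ has source $\mu\otimes\Lambda$ and that*
$$
\int_{\{y\in F,\ y\ne x\}}e^{L(s)}d\pi\le\mu(F)\quad\text{for all Borel sets }F.\tag{13}
$$
*Then there is a balanced plan $\pi'\le\pi$.*

*Proof.* Write $\pi=\mu(dx)\Lambda(ds,dz)\kappa(x,s,z;dy)$ and define $K_s$ as above. Let $b_s(x)=K_s(x,\{x\})$, and let $K_s'$ be the part of $K_s$ with $y\ne x$. Put $\beta_s(x)=\int_0^sb_r(x)dr\in[0,L(s)]$. Consider the equation
$$
\sigma_s=\mu-\int_0^se^{\beta_r}\big[(e^{-\beta_r}\sigma_r)K_r'\big]\,dr
$$
for measures $\sigma_s$.

If $0\le\sigma_r\le\mu$ for all $r$, then (13) shows that the right side also lies between $0$ and $\mu$. The integrand has operator norm at most $e^{L(1)}\lambda_r$ in total variation. Hence the Picard iterates starting from $\mu$ converge to a solution with $0\le\sigma_s\le\mu$.

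By the product rule, $\mu_s=e^{-\beta_s}\sigma_s$ satisfies $\mu_s=\mu-\int_0^s\mu_rK_r\,dr$. Take $\pi'=\mu_s(dx)\Lambda(ds,dz)\kappa(x,s,z;dy)$. ∎

### C. Lévy Noise in the Control Channel

For Lévy noise, define the transport cost
$$
\mathcal T(\mu)\triangleq\inf\big\{\mathcal C(\pi):\ \pi\text{ has source }\mu(dx)\,ds\,\nu(dz),\ \ \pi(y\in\cdot,\ y\ne x)\le\mu\big\}.\tag{14}
$$
This is the cost of taking a sample of $\mu$ that has been displaced by a single jump, and either cancelling the jump or moving the sample into a second copy of $\mu$. Let $h(\mu)$ denote differential entropy, with $h(\mu)=-\infty$ if $\mu$ has no density.

**Theorem 2.** *Consider Lévy noise with $\nu$ concentrated on $\operatorname{range}B$ and $\int_{|z|<1}|z|^2\log(1/|z|)\,\nu(dz)<\infty$. Let $\mu\in\mathcal P_2$.*

*(a) If $C=0$, then $\mu$ is reachable if and only if $\mathcal T(\mu)<\infty$.*

*(b) If $\operatorname{range}C=\operatorname{range}B$, then $\mu$ is reachable if and only if $\mathcal T(\mu)<\infty$ and $h(\mu)>-\infty$.*

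For $\nu=0$, part (b) is the classical entropy criterion. The following lemma shows that the Wiener part and the jumps create no joint obstruction.

**Lemma 6.** *Let $(\rho_k)$ be a chain for $\mu$ under a compound Poisson noise, satisfying (12) with $L(s)\lesssim s^{1/2}$. Let $\operatorname{range}C\subset\operatorname{range}B$ and $h(\mu)>-\infty$. Then $(\rho_k*\gamma_{G_k})$ is a chain for $\mu$ when $Cw$ is added to the noise.*

*Proof.* See the Appendix. ∎

*Proof of Theorem 2.* Let $\Lambda^0$ and $\Lambda^1$ be the restrictions of $ds\,\nu(dz)$ to $\{|z|\le s^{1/4}\}$ and to its complement. By (5), $|e^{As}z|_s^2\asymp|z|^2/s$ for $z\in\operatorname{range}B$. Hence
$$
\int|e^{As}z|_s^2\,d\Lambda^0\lesssim\int_{|z|<1}|z|^2\log\frac1{|z|}\,\nu(dz)<\infty.\tag{15}
$$
Since $\nu(|z|>s^{1/4})\lesssim s^{-1/2}$, the measure $\Lambda^1$ is finite, with $L(s)\lesssim s^{1/2}$. It follows that
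$$
\int L(s)\,|e^{As}z|_s^2\,d\Lambda^1<\infty.\tag{16}
$$

(Necessity) By Lemma 3(b), $\mu$ is reachable under the jumps $\Lambda^1$ alone. Take $\pi^0$ from Lemma 4, and complete its source to $\mu(dx)\,ds\,\nu(dz)$ by setting $y=x$ on the missing mass. The added cost is finite by (15) and (16). Thus $\mathcal T(\mu)<\infty$.

In case (b), $\mu$ is also reachable from $x(0)=0$ under $Cw$ alone. Write $Bu=Cv$ with $|v|\lesssim|u|$. The law of $w+\int_0^\cdot v\,dt$ has relative entropy at most $\frac12\mathbb E\int_0^1|v|^2dt$ with respect to Wiener measure [7]. The terminal state is a fixed linear function of this path. Hence $\mu$ has finite relative entropy with respect to a nondegenerate Gaussian law, and $h(\mu)>-\infty$.

(Sufficiency) Take a plan of finite cost in (14), and restrict it to $\{|z|>s^{1/4}\}$. Keep the fraction $e^{-L(s)}$ of it, and replace $y$ by $x$ on the rest. The new plan satisfies (13), and has finite cost by (16).

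Lemma 5 and the proof of Theorem 1 now give a chain under $\Lambda^1$ that satisfies (12). In case (b), add the Wiener part by Lemma 6. Finally, add the jumps $\Lambda^0$ by (15) and Lemma 3(a), (c). ∎

### D. An Explicit Test for Fully Actuated Systems

Let $\mathbb B(x,r)$ be the closed ball with center $x$ and radius $r$.

**Theorem 3.** *Let $\operatorname{rank}B=n$, $\mu\in\mathcal P_2$, and $\int|z|^2\big|\log|z|\big|\,\nu(dz)<\infty$. Then $\mathcal T(\mu)<\infty$ if and only if*
$$
\int\!\!\int\!\!\int_0^{|z|}r\,\log\frac1{\mu(\mathbb B(x+z,r))}\,dr\,\nu(dz)\,\mu(dx)<\infty.\tag{17}
$$

*Proof.* See the Appendix. ∎

## V. Reachability of Gaussian Distributions

In this section, neither the Wiener part nor the jumps need lie in the control channel. Given $\Sigma\succ0$ and $c>0$, let
$$
d_j(z)\triangleq\min_{v\in V_j}|\Sigma^{-1/2}(z-v)|,\qquad
M(c)\triangleq\int_{|z|>1}\Big(|z|^4+\sum_{j=1}^{n-1}e^{\,c\,j\,d_j(z)^2}\Big)\nu(dz).
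$$

**Theorem 4.** *Consider any square-integrable Lévy noise, and let $\mu$ be Gaussian with covariance $\Sigma\succ0$. If $M(c)<\infty$ for some $c>1$, then $\mu$ is reachable. If $\mu$ is reachable, then $M(c)<\infty$ for every $c<1$.*

**Corollary 1.** *Consider Lévy noise with arbitrary $C$.*

*(a) Let $\nu$ be concentrated on $\operatorname{range}B$. If $\int|z|^4\nu(dz)<\infty$, then every nondegenerate Gaussian law is reachable. Otherwise, none is.*

*(b) Let the jumps have any rate $\lambda>0$ and size distribution $\mathcal N(\bar z,S)$. A Gaussian law with covariance $\Sigma\succ0$ is reachable if*
$$
v^{\mathsf T}\Sigma v>2j\,v^{\mathsf T}Sv\quad\text{for all }1\le j\le n-1\text{ and }0\ne v\in V_j^\perp.
$$
*It is not reachable if the opposite strict inequality holds for some such $j$ and $v$.*

*Proof.* In (a), every $d_j$ vanishes on the support of $\nu$. In (b), let the columns of $U$ be a basis of $V_j^\perp$. Then $d_j(z)^2=z^{\mathsf T}U(U^{\mathsf T}\Sigma U)^{-1}U^{\mathsf T}z$. The integral of $e^{cjd_j^2}$ is finite exactly when $2cj\,U^{\mathsf T}SU\prec U^{\mathsf T}\Sigma U$. ∎

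Theorem 4 is proved in Sections V-A to V-C. Reachability and the finiteness of $M(c)$ are both invariant under linear changes of coordinates. When $\Sigma=I$, we have $d_j(z)=|P_jz|$.

### A. Wiener Noise and Bounded Jumps

A Gaussian law has no non-Gaussian convolution factor, so the remaining noise cannot be deconvolved from it exactly. An approximate deconvolution of high order is enough.

**Lemma 7.** *Under Lévy noise with bounded jumps, every nondegenerate Gaussian law is reachable.*

*Proof.* We may assume that the target is $\gamma$. For an interval $D\subset(0,1]$ and a Schwartz function $f$, let
$$
\mathcal A_Df(x)=\int_D\Big[\tfrac12\operatorname{tr}\big(e^{As}CC^{\mathsf T}e^{A^{\mathsf T}s}\nabla^2f(x)\big)+\int\big(f(x-e^{As}z)-f(x)+\langle e^{As}z,\nabla f(x)\rangle\big)\nu(dz)\Big]ds.
$$
These operators are commuting Fourier multipliers, and $\int\mathcal A_Df=0$. For $r\in[0,1]$, the operator $e^{r\mathcal A_D}$ is convolution with a probability law whose second moment is uniformly bounded.

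By Taylor's formula, $|\mathcal A_Df(x)|\lesssim|D|\sup_{|y-x|\le R}|\nabla^2f(y)|$ for a fixed $R$. Hence there is $a>0$ such that, for $i\le2n$ and intervals of length at most $s$,
$$
|\mathcal A_{D_1}\cdots\mathcal A_{D_i}\varphi(x)|\lesssim s^ie^{a|x|}\varphi(x).\tag{18}
$$

Let $q$ be the Taylor polynomial of the exponential of degree $2n-1$, and let
$$
f_k=q(-\mathcal A_{(0,s_k]})\varphi,\qquad \|f\|_*=\int(1+|x|^2)|f|\,dx.
$$
Then $\int f_k=1$, and $f_k=(1+g_k)\varphi$ with $|g_k|\lesssim s_ke^{a|x|}$. The negative part of $f_k$ is at most $|g_k|^{2n}\varphi$. Thus the densities $\rho_k=f_k^+/\int f_k^+$ converge to $\varphi$ and satisfy $\|\rho_k-f_k\|_*\lesssim s_k^{2n}$.

Put $\mathcal A=\mathcal A_{(0,s_{k+1}]}$ and $\mathcal M=\mathcal A_{(s_{k+1},s_k]}$, so that $e^{\mathcal M}$ is convolution with $Q_k$. Differentiating $e^{r\mathcal M}q(-\mathcal A-r\mathcal M)\varphi$ in $r$ gives
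$$
Q_k*f_k-f_{k+1}=\int_0^1e^{r\mathcal M}\,\frac{\mathcal M(-\mathcal A-r\mathcal M)^{2n-1}}{(2n-1)!}\,\varphi\,dr.
$$
By (18), it follows that $\|\rho_k*Q_k-\rho_{k+1}\|_*\lesssim s_k^{2n}$.

Leaving the common mass of two laws in place shows that their squared Euclidean Wasserstein distance is at most twice their $\|\cdot\|_*$ distance. By (5),
$$
W_k^2(\rho_k*Q_k,\rho_{k+1})\lesssim s_k^{-(2n-1)}s_k^{2n}=s_k.
$$
Hence $(\rho_k)$ is a chain. ∎

### B. Large Jumps

The plan below cancels the components of a jump in order of increasing cost. It stops as soon as the target can absorb what is left.

**Lemma 8.** *Let $C=0$, $\Sigma=I$, and let $\nu$ be concentrated on $\{|z|>1\}$. If $M(c)<\infty$ for some $c>1$, then $\gamma$ is reachable.*

*Proof.* Choose $\theta>1$ with $\theta^2<c$, and choose $a\in(1/\theta,1)$. Let $s_*>0$ be small enough that $\|e^{As}\|^2\le\theta$ for $s\le s_*$. For $0\le j\le n$, put $v_j=e^{As}P_jz$. Call $j$ *acceptable* for $(x,s,z)$ if
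$$
\exp\big(\langle x,v_j\rangle+\tfrac12|v_j|^2\big)\le s^{-a}e^{cj|P_jz|^2}.\tag{19}
$$
The index $n$ is always acceptable, since $v_n=0$.

Define a plan with source $\gamma(dx)\,ds\,\nu(dz)$ as follows. For $s\le s_*$, set $y=x+v_j$, where $j$ is the least acceptable index. For $s>s_*$, set $y=x$.

The left side of (19) is the density of $\mathcal N(v_j,I)$ with respect to $\gamma$, evaluated at $x+v_j$. Therefore,
$$
\pi(y\in\cdot,\ y\ne x)\le\Big(\int_0^{s_*}s^{-a}ds\ \sum_{j=0}^{n-1}\int e^{cj|P_jz|^2}\nu(dz)\Big)\gamma.
$$
Thus (13) holds when $s_*$ is small.

The cost over $s>s_*$ is finite. For $s\le s_*$, we have $x+e^{As}z-y=e^{As}\sum_{i\le j}E_iz$, where $j$ is the chosen index. The component $E_iz$ appears only if $i-1$ is not acceptable. By (5), it suffices to prove, for $0\le j<n$, that
$$
\int\!\!\int_0^{s_*}s^{-(2j+1)}|P_jz|^2\,\gamma\{x:\ j\text{ is not acceptable}\}\,ds\,\nu(dz)<\infty.\tag{20}
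$$

For $j=0$, failure of (19) implies $\log(1/s)\lesssim|x|^2+|z|^2$. Integrating in $s$ first bounds (20) by a multiple of $\int|z|^2(n+|z|^2)\nu(dz)$, which is finite.

For $j\ge1$, Markov's inequality with exponent $q=2j\theta$ bounds the probability in (20) by
$$
s^{aq}\exp\Big(\tfrac{q(q+1)}2|v_j|^2-qcj|P_jz|^2\Big)\le s^{aq}\exp\Big(\big[(q+1)\theta^2-qc\big]\,j|P_jz|^2\Big).
$$
Since $aq>2j$ and $(q+1)\theta^2-qc<c$, (20) holds. The result follows from Lemma 5 and Theorem 1. ∎

### C. Necessity of the Moment Conditions

**Lemma 9.** *Let $C=0$, $\Sigma=I$, and let $\nu$ be concentrated on $\{|z|>1\}$. If $\gamma$ is reachable, then $M(c)<\infty$ for every $c<1$.*

*Proof.* Apply Lemma 4 with $l=2n-2$, and complete the source to $\gamma(dx)\,ds\,\nu(dz)$ by setting $y=x$. The missing mass is $O(s^{2n-1})$, so the added cost is finite by (5). We obtain a plan $\pi$ under which $\ell^2$ and every $\gamma$-integrable function of $y$ are integrable.

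We first prove that the fourth moment is finite. Choose $s_*$ so that $|e^{As}z|\ge\frac34|z|$ for $s\le s_*$, and let
$$
\Psi_0=\frac{|z|^2}s\,1\big\{|x|\le|z|/4,\ \ e^{-|z|^2/64}\le s\le s_*\big\}.
$$
Consider a point where $\Psi_0>0$. If $|y|\le|z|/4$, then $|x+e^{As}z-y|\ge|z|/4$, so $\Psi_0\lesssim\ell^2$. Otherwise, $\Psi_0\le16|y|^2e^{|y|^2/4}$. Hence $\Psi_0$ is $\pi$-integrable. Integrating in $s$ and $x$ gives $\int|z|^4\nu(dz)<\infty$.

Next, fix $1\le j<n$ and $b\in(0,1)$, and put $\alpha=2j+1$. We treat $j=1$ first. We claim that
$$
\int_0^1s^{-\alpha}\,\nu\{z:\ |P_j(e^{As}-I)z|>1\}\,ds<\infty.\tag{21}
$$
Since $P_jA^iE_1=0$ for $i<j$, we have $|P_j(e^{As}-I)z|\lesssim s^j|z|+s|P_1z|$. The measure in (21) is therefore at most a multiple of
$$
s^{4j}\int|z|^4d\nu+s^\alpha\int|P_1z|^\alpha d\nu.
$$
For $j=1$, the last integral is a third moment and is finite. For $j\ge2$, it is finite by the exponential moment obtained for $j=1$. As $4j\ge\alpha$, the claim follows.

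Now let $\zeta=P_j(x+z)$ and
$$
\Psi_j=s^{-\alpha}\,1\big\{s\ge e^{-b|\zeta|^2/(2\alpha)}\big\}.
$$
By (21), this function is integrable where $|P_j(e^{As}-I)z|>1$. By (5), it is $\lesssim\ell^2$ where $|P_j(x+e^{As}z-y)|\ge1$. At all other points $|\zeta|\le|y|+2$, so $\Psi_j\le e^{b(|y|+2)^2/2}$, which is $\gamma$-integrable. Hence $\int\Psi_j\,d\pi<\infty$.

Put $\beta=2jb/\alpha<1$. Integration in $s$ shows that $e^{\beta|\zeta|^2/2}$ is integrable under $\gamma\otimes\nu$. The Gaussian integral in $x$ then gives
$$
\int\exp\Big(\frac{\beta}{2(1-\beta)}|P_jz|^2\Big)\nu(dz)<\infty.
$$
As $b\to1$, the coefficient tends to $j$. ∎

*Proof of Theorem 4.* For necessity, take coordinates in which $\Sigma=I$. Remove the Wiener part and the jumps with $|z|\le1$ by Lemma 3(b), and apply Lemma 9.

For sufficiency, choose $\varepsilon>0$ with $c(1-\varepsilon)>1$, and take coordinates in which $(1-\varepsilon)\Sigma=I$. By Lemma 8, with $c(1-\varepsilon)$ in place of $c$, the law $\gamma_{(1-\varepsilon)\Sigma}$ is reachable under the jumps with $|z|>1$. By Lemma 7, $\gamma_{\varepsilon\Sigma}$ is reachable under the rest of the noise. Lemma 3(a) completes the proof. ∎

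**Remark 2.** Theorem 4, and the reachability test obtained by combining Theorems 2 and 3, also hold for $\nu_s=\lambda(s)\nu$ with $\lambda$ between two positive constants. Indeed, Lemma 3(b) compares this noise with two Lévy noises, and the conditions do not change when $\nu$ is rescaled.

### D. Martingale Noise With Dependent Increments

The noise in [4] need not have independent increments. In that case Lemma 2 is not available, but the feedback (8) can still be used.

**Theorem 5.** *Let $m$ be a martingale with values in $\operatorname{range}B$. Suppose there are constants $q>4$ and $K$ such that*
$$
\mathbb E\big[\,|m(t')-m(t)|^2+|m(t')-m(t)|^q\ \big|\ \mathcal F_t\big]\le K(t'-t),\qquad 0\le t<t'\le1.\tag{22}
$$
*Then every nondegenerate Gaussian law is reachable, using an independent random seed.*

*Proof.* See the Appendix. ∎

By Corollary 1(a), applied to compound Poisson noise, the statement is false for every $q\in[2,4)$.

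## VI. Examples

We illustrate the results with variants of the two examples in [4].

The first is a population model with a constant growth rate $a$,
$$
dx=ax\,dt+u\,dt-4\,dN+2\,dw,
$$
where $N$ is a Poisson process with rate $2+t$. By Theorems 2 and 3 and Remark 2, a law $\mu\in\mathcal P_2$ is reachable exactly when $h(\mu)>-\infty$ and
$$
\int\!\!\int_0^4r\log\frac1{\mu([x-4-r,\,x-4+r])}\,dr\,\mu(dx)<\infty.
$$
No law supported on $[0,\infty)$ passes this test. Every nondegenerate Gaussian law does, and so does the density proportional to $\exp(-e^{x^2})$.

The second is a vehicle moving vertically,
$$
dx_1=x_2\,dt+dH_1,\qquad dx_2=u\,dt+0.2\,dw+dH_2,
$$
where $H_1$ and $H_2$ are independent compound Poisson processes. Here $V_1$ is the velocity axis. In each of the following cases, [4] shows that every positive definite terminal covariance can be assigned.

1. Let $H_1=0$, and let $H_2$ have normally distributed jumps, as in the rain model of [4]. Every nondegenerate Gaussian law is reachable.
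2. Let $H_1=0$, and let the jumps of $H_2$ have density proportional to $(1+|z|)^{-5}$. No nondegenerate Gaussian law is reachable.
3. Let $H_2=0$, and let $H_1$ have jumps $\mathcal N(0,\sigma^2)$. A Gaussian law with covariance $\Sigma\succ0$ is reachable if $\Sigma_{11}>2\sigma^2$, and is not reachable if $\Sigma_{11}<2\sigma^2$.

For a chain of $n$ integrators, with such jumps in the state farthest from the input, the floor in the third case becomes $2(n-1)\sigma^2$.

## VII. Concluding Remarks

Under jump noise, controllability of the covariance does not imply that the corresponding Gaussian law is reachable. In the settings treated here, the obstruction due to the jumps is the cost of making room in the target for one more of them.

We have not decided the case in Theorem 4 where $M(c)$ is finite for all $c<1$ and infinite for all $c>1$. Other open directions are time-varying pairs $(A(t),B(t))$, arbitrary targets for general Lévy noise outside the control channel, and the structure of the control of least energy.

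## References

[1] A. Hotz and R. E. Skelton, "Covariance control theory," *Int. J. Control*, vol. 46, no. 1, pp. 13–32, 1987.

[2] Y. Chen, T. T. Georgiou, and M. Pavon, "Optimal steering of a linear stochastic system to a final probability distribution, part I," *IEEE Trans. Autom. Control*, vol. 61, no. 5, pp. 1158–1169, 2016.

[3] Y. Chen, T. T. Georgiou, and M. Pavon, "Optimal steering of a linear stochastic system to a final probability distribution, part II," *IEEE Trans. Autom. Control*, vol. 61, no. 5, pp. 1170–1180, 2016. Addendum, arXiv:2610.40888, 2026.

[4] F. Liu and P. Tsiotras, "Optimal covariance steering for continuous-time linear stochastic systems with additive noise," arXiv:2206.11201, 2022.

[5] F. Liu and P. Tsiotras, "Reachability and controllability analysis of the state covariance for linear stochastic systems," *Automatica*, vol. 189, 113036, 2026.

[6] H. Föllmer, "Random fields and diffusion processes," in *École d'Été de Probabilités de Saint-Flour XV–XVII*. Springer, 1988.

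[7] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, no. 3, pp. 885–899, 2013.

[8] Y. Chen, T. T. Georgiou, and M. Pavon, "Optimal transport over a linear dynamical system," *IEEE Trans. Autom. Control*, vol. 62, no. 5, pp. 2137–2152, 2017.

[9] G. A. Bondar, A. Eldesoukey, Y. Chen, and A. Halder, "Nonlinear non-Gaussian density steering with input and noise channel mismatch: Sinkhorn with memory for solving the control-affine Schrödinger bridge problem," arXiv:2604.23370, 2026.

[10] A. Zlotchevski and L. Chen, "Schrödinger bridge problem for jump diffusions," arXiv:2411.13765, 2024.

[11] B. Gaviraghi, "Theoretical and numerical analysis of Fokker–Planck optimal control problems for jump-diffusion processes," Ph.D. dissertation, Univ. Würzburg, 2017.

[12] K. Bakshi and E. A. Theodorou, "Open-loop deterministic density control of marked jump diffusions," arXiv:2009.07154, 2020.

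[13] C. Liu and A. Neufeld, "Compactness criterion for semimartingale laws and semimartingale optimal transport," *Trans. Amer. Math. Soc.*, vol. 372, pp. 187–231, 2019.

[14] I. Eliazar and J. Klafter, "Lévy-driven Langevin systems: targeted stochasticity," *J. Stat. Phys.*, vol. 111, pp. 739–768, 2003.

[15] V. Sivaramakrishnan, J. Pilipovsky, M. M. Oishi, and P. Tsiotras, "Distribution steering for discrete-time linear systems with general disturbances using characteristic functions," in *Proc. Amer. Control Conf.*, 2022.

[16] T. I. Seidman, "How violent are fast controls?" *Math. Control Signals Syst.*, vol. 1, pp. 89–95, 1988.

[17] P. Bank, H. M. Soner, and M. Voß, "Hedging with temporary price impact," *Math. Financ. Econ.*, vol. 11, pp. 215–239, 2017.

[18] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[19] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, no. 6, pp. 1501–1518, 1991.

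[20] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[21] F. Chazal, D. Cohen-Steiner, and Q. Mérigot, "Geometric inference for probability measures," *Found. Comput. Math.*, vol. 11, pp. 733–751, 2011.

## Appendix

*Proof of Lemma 1.* Let $T_s=\sum_js^{j-1}E_j$ and $A_s=sT_s^{-1}AT_s$. Then $T_s^{-1}B=B$ and $E_iA_sE_j=s^{1+j-i}E_iAE_j$. Since $AV_j\subset V_{j+1}$, this block vanishes for $i>j+1$. Thus $A_s$ extends continuously to $s=0$, with $A_0=\sum_{j<n}E_{j+1}AE_j$.

Since $V_{j+1}=V_1+AV_j$, the map $E_{j+1}AE_j$ is onto the range of $E_{j+1}$. Hence $(A_s,B)$ is controllable for every $s\in[0,1]$. By compactness, its Gramian $\bar G_s$ over $[0,1]$ satisfies $\bar G_s\asymp I$. Finally,
$$
G(s)=sT_s\bar G_sT_s,\qquad e^{Ar}=T_se^{A_sr/s}T_s^{-1}.
$$
Therefore $|e^{Ar}v|_s^2\asymp s^{-1}|T_s^{-1}v|^2$, which is (5). ∎

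*Proof of Lemma 6.* Let $\mathcal I(\eta)=\int\nabla\log\eta\,(\nabla\log\eta)^{\mathsf T}d\eta$ be the Fisher information matrix. Convolution decreases $\mathcal I$ and increases $h$.

Let $\eta\in\mathcal P_2$ have a nondegenerate Gaussian factor, and let $H\succeq0$. De Bruijn's identity [19] reads
$$
\frac d{dr}h(\eta*\gamma_{rH})=\frac12\operatorname{tr}\big(H\,\mathcal I(\eta*\gamma_{rH})\big).
$$
The same curve solves the continuity equation with velocity $-\frac12H\nabla\log(\eta*\gamma_{rH})$. Its Wasserstein length is at most the time integral of the $L^2$ norm of this velocity [20, Theorem 8.3.1]. Thus
$$
W_k^2(\eta*\gamma_H,\eta)\le\tfrac14\operatorname{tr}\big(HG_k^{-1}H\,\mathcal I(\eta)\big).\tag{23}
$$

Define
$$
i_k(\rho)\triangleq\operatorname{tr}\big(G_k\mathcal I(\rho*\gamma_{G_k})\big)=\mathbb E\,\big|\mathbb E[Z\mid Y+G_k^{1/2}Z]\big|^2,
$$
where $Y\sim\rho$ and $Z\sim\gamma$ are independent.

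Let $Q_k$ refer to the jumps alone. Let $S_k\lesssim G_k$ be the covariance of the Wiener part of $\xi_k$. Put $\eta_k=\rho_k*\gamma_{G_k}$ and $H=G_k-G_{k+1}+S_k$. Clearly $\eta_k\to\mu$. By the triangle inequality,
$$
W_k(\eta_k*Q_k*\gamma_{S_k},\eta_{k+1})\le W_k(\rho_k*Q_k,\rho_{k+1})+W_k(\eta_{k+1}*\gamma_H,\eta_{k+1}).
$$
By (6) and (23), the square of the last term is $\lesssim i_{k+1}(\rho_{k+1})$. It remains to show that $\sum_ki_k(\rho_k)<\infty$.

De Bruijn's identity, the monotonicity of $\mathcal I$, and (6) give
$$
i_k(\mu)\lesssim h(\mu*\gamma_{G_k})-h(\mu*\gamma_{G_{k+1}}).
$$
Hence $\sum_ki_k(\mu)\lesssim h(\mu*\gamma_{G_0})-h(\mu)<\infty$.

Let $\varepsilon_k=1-e^{-L(s_k)}$. By (12), there are $Y\sim\mu$ and an event $F$ of probability $1-\varepsilon_k$ such that $Y$ has law $\rho_k$ given $F$. Take $Z\sim\gamma$ independent of $(Y,F)$. With $X=Y+G_k^{1/2}Z$ and $\psi=\mathbb P(F\mid X)$,
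$$
(1-\varepsilon_k)\,i_k(\rho_k)=\mathbb E\,\frac{|\mathbb E[Z1_F\mid X]|^2}{\psi}.
$$
On $\{\psi\ge1/2\}$, write $Z1_F=Z-Z1_{F^c}$. This event contributes at most $4i_k(\mu)+4n\varepsilon_k$.

By the conditional Cauchy–Schwarz inequality, the event $\{\psi<1/2\}$ contributes at most $\mathbb E[|Z|^2;\psi<1/2]$. Since $\mathbb P(\psi<1/2)\le2\varepsilon_k$, this is $\lesssim\varepsilon_k^{1/2}$. Hence $i_k(\rho_k)\lesssim i_k(\mu)+s_k^{1/4}$, which is summable. ∎

*Proof of Theorem 3.* Here $|v|_s^2\asymp|v|^2/s$ and $|e^{As}z-z|\lesssim s|z|$. A plan in (14) therefore has finite cost exactly when $\int D^2s^{-1}d\pi<\infty$, where $D=|x+z-y|$.

For $\tau\in(0,1)$, let $r_\tau(v)=\min\{r\ge0:\mu(\mathbb B(v,r))\ge\tau\}$. This radius is borrowed from [21]. By Fubini's theorem,
$$
\int_0^1\big(r_\tau(v)\wedge|z|\big)^2\frac{d\tau}\tau=\int_0^{|z|}2r\log\frac1{\mu(\mathbb B(v,r))}\,dr.
$$
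Substituting $\tau=s^b$ shows that, for each $b>0$, condition (17) is equivalent to
$$
\int\!\!\int\!\!\int_0^1\big(r_{s^b}(x+z)\wedge|z|\big)^2\,\frac{ds}s\,\nu(dz)\,\mu(dx)<\infty.\tag{24}
$$

(Sufficiency) Take $b=1/4$ and write $r=r_{s^b}(x+z)$. If $s\le s_*$, $|z|>s^{1/4}$, and $r<|z|$, draw $y$ from $\mu$ conditioned on $\mathbb B(x+z,r)$. Otherwise, set $y=x$. The cost is finite by (15) and (24). Each conditional law is at most $s^{-1/4}\mu$, so
$$
\pi(y\in\cdot,\ y\ne x)\le\Big(\int_0^{s_*}s^{-1/4}\nu(|z|>s^{1/4})\,ds\Big)\mu.
$$
The integrand is $O(s^{-3/4})$, so the right side is at most $\mu$ for small $s_*$.

(Necessity) Let $\pi$ be a plan of finite cost in (14). Take $b=3n+4$ and
$$
F_k=\{y:\ \mu(\mathbb B(y,s_{k+1}))<s_k^b\}.
$$
Cover $\mathbb B(0,s_k^{-2})$ by $O(s_k^{-3n})$ sets of diameter at most $s_{k+1}$. Each one that meets $F_k$ has mass less than $s_k^b$. Using Chebyshev's inequality outside the ball, we get $\mu(F_k)\lesssim s_k^4$.

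Let $s\in(s_{k+1},s_k]$. If $y\notin F_k$, then $r_{s^b}(x+z)\le D+s$. If $y=x$, then $D=|z|$. In all cases,
$$
\big(r_{s^b}(x+z)\wedge|z|\big)^2\le2D^2+2(s\wedge|z|)^2+|z|^21\{|z|>1/s\}+s^{-2}1\{y\in F_k,\ y\ne x\}.
$$
Divide by $s$ and integrate against $\pi$. The first term is finite because $\pi$ has finite cost. The next two are finite by the logarithmic moment of $\nu$. The last is $\lesssim\sum_ks_k^{-3}\mu(F_k)<\infty$. This proves (24). ∎

*Proof of Theorem 5.* We may assume that the target is $\gamma$. We first construct controls that leave a small residual of the noise uncancelled. We then write $\gamma$ as a mixture of translates of these residuals.

*Step 1: Increments.* Let $\bar m(t)=m(t)-m(t_i)\in V_1$. Integration by parts gives
$$
\xi_i=e^{As_{i+1}}\bar m(t_{i+1})+\int_{t_i}^{t_{i+1}}e^{A(1-t)}A\bar m(t)\,dt.
$$
Put $\zeta_i=s_i^{1/2}|\xi_i|_{s_i}$. Since $A\bar m\in V_2$, (5) gives
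$$
|\xi_i|\lesssim\zeta_i\lesssim|\bar m(t_{i+1})|+s_i^{-1}\int_{t_i}^{t_{i+1}}|\bar m|\,dt.
$$
By (22), $\mathbb E[\zeta_i^2+\zeta_i^q\mid\mathcal F_{t_i}]\lesssim s_i$. In particular, $Z_i=\sum_{i'\ge i}|\xi_{i'}|$ satisfies $\mathbb EZ_i^2\lesssim2^{-i}$.

*Step 2: Residuals.* Fix $l\ge1$ and let $S_i=0$ for $i\le l$. For $i\ge l$, set $S_{i+1}=S_i+\xi_i$ if $|S_i+\xi_i|\le\sqrt i/4$. Otherwise, *reject* $\xi_i$ and set $S_{i+1}=S_i$. Let $R_l=\lim_iS_i$.

Then $|R_l|\le Z_l$, and $|R_l|\le\sqrt i/4+Z_i$ for every $i$. Hence $\mathbb P(|R_l|>\sqrt i/4+1)\lesssim2^{-i}$, so $\mathbb Ee^{2|R_l|^2}$ is bounded uniformly in $l$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\big[|R_l|e^{|R_l|^2}\big]\lesssim2^{-l/2}.\tag{25}
$$

Rejection at $i\ge l$ requires $|\xi_i|>\sqrt i/8$ or $|S_i|>\sqrt i/8$. The second event is $\mathcal F_{t_i}$-measurable and implies $Z_{\lfloor i/16\rfloor}>\sqrt i/16$. By Step 1,
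$$
\mathbb E\big[|\xi_i|_{s_i}^2;\ \xi_i\text{ is rejected}\big]\lesssim i^{-(q-2)/2}+2^{-i/16}.
$$
This is summable because $q>4$. Each $\xi_i$ with $i<l$ is cancelled at expected cost $O(1)$. Thus, for any $y\in\mathbb R^n$, the feedback (8) with $Y_i=y+S_i$ gives $x(1)=y+R_l$ and $J(u)\lesssim l+|y|^2$.

*Step 3: Decomposition of $\gamma$.* Let $\chi_k:\mathbb R^n\to[0,\frac12]$ be 1-Lipschitz, equal to $\frac12$ for $|x|\le\sqrt k$, and zero for $|x|\ge\sqrt k+1$. Let $l_k=l_*+14k$, and let $\eta_k$ be the law of $R_{l_k}$. Define
$$
f_0=\varphi,\qquad g_k=\chi_kf_k,\qquad f_{k+1}=f_k-g_k*\eta_k.
$$
We show by induction that, for $l_*$ large, $4^{-k}\varphi\le f_k\le\varphi$ and $f_k$ is $3^k$-Lipschitz.

This holds for $k=0$. If it holds for $k$, then $g_k$ is nonnegative and $(2\cdot3^k)$-Lipschitz. This gives the upper bound and the Lipschitz bound for $f_{k+1}$.

The difference $g_k(x)-g_k(x-v)$ vanishes unless $|x|\le\sqrt k+1+|v|$. In that case $|x|^2/2\le2k+2+|v|^2$. By (25),
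$$
|g_k-g_k*\eta_k|\lesssim3^ke^{2k}2^{-l_k/2}\varphi.
$$
Since $12e^2<2^7$, one choice of $l_*$ gives $|g_k-g_k*\eta_k|\le4^{-k-1}\varphi$ for all $k$. Hence $f_{k+1}\ge\frac12f_k-4^{-k-1}\varphi\ge4^{-k-1}\varphi$, which completes the induction.

Moreover,
$$
\int f_{k+1}=\int(1-\chi_k)f_k\le\frac12\int f_k+\gamma(|x|>\sqrt k),
$$
so $\int f_k$ decays geometrically. It follows that $\varphi=\sum_kg_k*\eta_k$ and $\sum_k\int g_k=1$.

Use the seed to draw a pair $(k,y)$ with joint density $g_k(y)$, and apply the control of Step 2 with $l=l_k$. Then $x(1)\sim\gamma$, and $J(u)\lesssim\sum_k(1+k)\int f_k<\infty$. ∎
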